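# NEARLY FAIR SYSTEMS CAN OUTPERFORM ALL FAIR ONES: SHARP LIMITS OF MULTI-OUTCOME COORDINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator that preserves its agents' demographic parity under every dependence structure can do no more than consult one random agent. For binary decisions this restriction is stable: a worst-case gap $\rho$ buys at most $\rho$ in utility. We ask whether stability survives when the same binary votes select among $L$ outcomes. It fails as badly as possible. For every $\rho>0$, there is a task that a coordinator with gap $\rho$ solves almost perfectly, while every exactly fair coordinator is barely better than a coin flip. We also determine the largest advantage, up to universal constants, for every committee size, outcome count and budget. With enough agents it has order $L\rho$ for $L\le\rho^{-1/2}$, order $1/\sqrt{\log L}$ at $L=1/\rho$, and constant order only when $L\ge\rho^{-1-\Omega(1)}$. Label accuracy behaves differently: its advantage is at most $2\rho$ for any number of classes.

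## 1 INTRODUCTION

Agents often vote yes or no while their system chooses among many outcomes, such as a candidate, a ranking or a bundle of services. Anonymous (2026) showed that, for two outcomes, protection against unaudited dependence leaves little room for coordination. A monotone coordinator with worst-case gap $\rho$ is within $\rho/(1+\rho)$ of a mixture of single agents and constants. Appendix L.5 of that paper extends the gap to several outcomes through total variation, but does not ask whether the mixture approximation extends with it.

A small example shows that something changes. Each of $L$ agents independently endorses its own candidate with probability $1/2$, and the system should select an endorsed candidate. Consulting one agent succeeds with probability $3/4$. Now code the votes as $z_y=\pm1$ and give candidate $y$ the weight
$$\frac1L\Big[1+\frac{1+1/L}{2}\Big(z_y-\frac1{L-1}\sum_{j\ne y}z_j\Big)\Big].$$
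Every weight can be negative, but no two are negative on the same input. Discarding the negative weight and renormalizing gains at least $1/(4L)-1/L^2$, at a worst-case gap of at most $2/L^2$. Different outcomes spend the same fairness budget on different inputs.

We determine how far this reuse can go. Our contributions are the following.

- **Maximal separation.** As the budget tends to zero, the largest advantage over exactly fair coordinators tends to $1/2$. The separation also holds against rules that consult any fixed number of agents (Theorem 1).
- **Sharp rates.** We give matching upper and lower bounds in all three parameters (Theorem 2, Proposition 2).
- **An accuracy ceiling.** When utility is the probability of predicting one correct label, the advantage is at most $2\rho$ in every dimension (Theorem 3).

## 2 RELATED WORK

**Fairness under composition.** Dwork & Ilvento (2019) showed that fair components need not compose. The closest work to ours is Anonymous (2026), whose gap and scalar duality we use. That duality is the degree-one case of the link between bounded indistinguishability and approximate degree (Bogdanov et al., 2016). Applying it outcome by outcome bounds the advantage by $O(L\rho)$, which says nothing once $L\ge1/\rho$. The decomposition of exactly affine rules into single-agent rules is known; see Weiner (2026, Lemma 4.2). Birrell & Pass (2011) study an analogous escape from dictatorship under a different constraint, approximate strategy-proofness.

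**Stability of affine maps.** Nearly additive scalar set functions are uniformly close to additive ones (Kalton & Roberts, 1983), and Brudnyi & Kalton (2000) treat nearly affine functions on convex bodies. For $L_1$-valued maps, a dimension-free linear bound is known to fail (Cabello Sánchez et al., 2003; Kochanek, 2013). Those results concern distance from linear maps. Our obstruction is positivity: the coordinators we construct are within $\rho/2$ of an affine map, yet far from every *probability-valued* affine map.

**Tools.** Our sampling step follows the symmetrization method for embedding subspaces of $L_1$ (Talagrand, 1990). The upper bound adapts the Gaussian shift in the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991), and uses Šidák's inequality as Gluskin (1989) does.

## 3 SETTING AND SHARP ADVANTAGE BOUNDS

A coordinator $h$ maps votes $z\in\{\pm1\}^m$ to a probability vector $(h_y(z))_{y\in[L]}$. A *task* consists of a vote law $\pi$ and utilities $u_y(z)\in[0,1]$, and
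$$U(h)=\mathbb E_\pi\sum_yu_y(Z)h_y(Z).$$
Utilities that depend on a hidden state are covered by conditioning on $Z$. A *mixture* is a coordinator $\sum_iw_iq_i(z_i)$, where $w$ and all $q_i(\pm1)$ are probability vectors. Write $U_1$ for the best utility of a mixture; a single agent attains it. Logarithms are natural, and $\lesssim,\asymp$ hide universal constants.

**Definition 1 (Gap and advantage).** With $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, let
$$\mathcal V(h)=\max_{\mathbb E_{P_0}Z=\mathbb E_{P_1}Z}\mathrm{TV}(\mathbb E_{P_0}h,\mathbb E_{P_1}h),\qquad \Gamma(m,L,\rho)=\sup_{\mathcal V(h)\le\rho}\ \sup_{\text{tasks}}\big(U(h)-U_1\big).$$
Here $P_0,P_1$ are the vote laws of the two groups. We call $h$ *exactly fair* if $\mathcal V(h)=0$.

**Proposition 1 (Advantage is distance from exact fairness).** *The exactly fair coordinators are the mixtures. For every $h$,*
$$\sup_{\text{tasks}}\big(U(h)-U_1\big)=\min_{q\text{ mixture}}\max_z\mathrm{TV}(h(z),q(z)).$$
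*Moreover, $\Gamma$ is nondecreasing in each argument.*

**Theorem 1 (A vanishing budget buys the maximal advantage).** *Always $\Gamma(m,L,\rho)\le\frac12+\rho$. Conversely, fix $\eta>0$ and an integer $s\ge1$. There is $C=C(\eta,s)$ such that, for every $0<\rho\le\frac12$, some task and coordinator with $m,L\le\rho^{-C}$ satisfy*
$$\mathcal V(h)\le\rho,\qquad U(h)\ge1-\eta,$$
*while every randomized rule that adaptively consults at most $s$ agents has utility at most $\frac12+\eta$. In particular,*
$$\lim_{\rho\downarrow0}\ \sup_{m,L}\Gamma(m,L,\rho)=\tfrac12.$$

**Proof sketch.** The task is an exam with $n$ yes/no questions, of which one hidden question is graded. Each agent holds a sign mask and votes the correct answer multiplied by its mask's entry at that question. If every answer sheet were allowed, one could multiply a random agent's mask by its vote and submit a slightly noisy copy. We sample relatively few agents and allow only sheets that are nearly uncorrelated with all their masks. Single agents then become useless. However, the noise kernel is close to a low-degree polynomial, so the sampled agents can reproduce it with signed weights. The resulting negative mass is tiny on every input. Appendix C gives the proof.

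**Theorem 2 (The sharp rate).** *Let $L\ge2$, $0<\rho\le\frac12$ and $M=\min\{L,1/\rho\}$. If $m\ge10\log M$, then*
$$\boxed{\ \Gamma(m,L,\rho)\asymp\min\{1,L\rho\}\sqrt{\frac{\log R}{\log M}},\qquad R=\min\Big\{M,\ \frac m{\log M},\ L\rho+\frac1{L\rho}\Big\}.\ }$$

**Proof sketch.** Replace $h$ by a nearby signed affine rule. Duality expresses its advantage through the negative values of its coordinates, evaluated at a different point for each outcome. The budget controls negative mass only at a common point. We perturb the utilities by Gaussian noise and change measure, which moves all these points to one common random point (Appendix B). Two code constructions attain the bound, one on each side of $L\rho=1$ (Appendix C).

The remaining committees are too small to keep many outcomes apart, and a packing constraint appears.

**Proposition 2 (Small committees).** *With $L,\rho,M$ as above, suppose $2\le m<10\log M$. Put $v(\epsilon)=\Pr\{\mathrm{Bin}(m,\frac12)\le\epsilon m\}$ and $\epsilon_*=\sup\{\epsilon\le\frac14:\epsilon v(\epsilon)\le\rho\}$. Then*
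$$\Gamma(m,L,\rho)\asymp\min\{L\rho,\epsilon_*\}/\sqrt m.$$

Since $\epsilon_*\le\min\{1,2^m\rho\}$, this quantity vanishes uniformly as $\rho\to0$. Substitution in Theorem 2 gives the following.

**Corollary 1 (When mixtures suffice).**

1. *If $L\le\rho^{-1/2}$, then $\sup_m\Gamma\asymp L\rho$.*
2. *If $L=1/\rho$, then $\Gamma\asymp1/\sqrt{\log L}$ for every $m\ge10\log L$.*
3. *Along a sequence with $\rho\to0$, the advantage stays bounded away from zero if and only if, for some $c>0$, eventually $m\ge\rho^{-c}$ and $L\ge\rho^{-1-c}$.*

## 4 A DIMENSION-FREE CEILING FOR LABEL ACCURACY

In the exam task, many outcomes are acceptable for each case. When exactly one is correct, the binary conclusion survives.

**Theorem 3 (Accuracy ceiling).** *Let $(Z,Y)$ have any joint law on $\{\pm1\}^m\times[L]$, and let $U(h)=\mathbb E\,h_Y(Z)$. Then*
$$U(h)\le U_1+2\mathcal V(h).$$
*An advantage of $\mathcal V(h)/2$ occurs already for $m=L=2$.*

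**Proof sketch.** Majorize each $h_y$ by an affine function, and allocate mixture weight to the labels in decreasing order of frequency. The first $j$ labels lose at most $2j\rho$ in total. The lost mass can be large, but most of it falls on rare labels. Appendix E gives the proof.

## 5 DISCUSSION AND LIMITATIONS

Single-agent mixtures remain an adequate baseline for multiclass accuracy. For general utilities, a small worst-case gap does not justify restricting to them.

The separation does not rely on exact local parity. If the agents' approval rates differ by at most $\varepsilon$, choose laws $Q_0,Q_1$ with means $\pm(\mathbb E_{P_1}Z-\mathbb E_{P_0}Z)/(2\varepsilon)$. The laws $(P_a+\varepsilon Q_a)/(1+\varepsilon)$ then have equal means, so the system gap is at most $\varepsilon+(1+\varepsilon)\mathcal V(h)$.

Our results concern worst-case tasks and unordered outcomes, and impose no monotonicity. The constants are large, and we make no empirical claim. Sharp rates for nonbinary votes and for higher-moment audits remain open.

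## A PRELIMINARIES

Besides Hoeffding's inequality, we use four known facts.

- **(F1)** For $f:\{\pm1\}^m\to[0,1]$, the largest value of $|\mathbb E_{P_1}f-\mathbb E_{P_0}f|$ over equal-mean laws is twice the uniform distance from $f$ to the affine functions (Anonymous, 2026, Theorem 1).
- **(F2)** Under a centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).
- **(F3)** For uniform signs $\chi$, Khintchine's inequality gives $\mathbb E|\langle b,\chi\rangle|\ge\|b\|_2/\sqrt3$.
- **(F4)** Let $|f_1|,\dots,|f_N|\le H$, let $x^1,\dots,x^m$ be i.i.d., and put
$$\Xi=\sup_{\|c\|_1\le1}\Big\{\frac1m\sum_i\Big|\sum_jc_jf_j(x^i)\Big|-\mathbb E\Big|\sum_jc_jf_j\Big|\Big\}.$$
Symmetrization, contraction and the subgaussian maximal inequality give $\mathbb E\Xi\le2H\sqrt{2\log(2N)/m}$ (Ledoux & Talagrand, 1991). Also $\Pr\{\Xi>\mathbb E\Xi+\tau\}\le e^{-2m\tau^2/H^2}$ (McDiarmid, 1989).

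A *signed rule* is an affine map $\ell:\{\pm1\}^m\to\mathbb R^L$ with $\sum_y\ell_y=1$. Its expectation depends only on the mean vote. Hence
$$\max_z\mathrm{TV}(h(z),\ell(z))\le\tau\quad\Longrightarrow\quad\mathcal V(h)\le2\tau,\quad|U(h)-U(\ell)|\le\tau.\tag{1}$$

**Proof of Proposition 1.** Mixtures are affine, so their gap is zero. If $\mathcal V(h)=0$, then (F1) gives $h_y=a_y+\langle b_y,z\rangle$, with $a_y\ge\|b_y\|_1$ and $\sum_yb_y=0$. Write
$$h_y=(a_y-\|b_y\|_1)+\sum_i(|b_{yi}|+b_{yi}z_i).$$
Each of the $m+1$ summands is nonnegative, and its sum over $y$ does not depend on $z$. Thus $h$ is a mixture.

The arrays $(\pi(z)u_y(z))$ form the compact convex set $\{t\ge0:\sum_z\max_yt_{z,y}\le1\}$. Maximizing $U(h)-U(q)$ over it gives $\max_z\mathrm{TV}(h(z),q(z))$, so the minimax theorem proves the identity. For monotonicity, add agents with constant votes or outcomes with zero utility. □

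**A two-agent example.** For $y=\pm1$, take $h_y=(1+\rho yz_1z_2)/2$, uniform votes and label $Y=Z_1Z_2$. Then $\mathcal V(h)=\rho$, $U(h)=(1+\rho)/2$ and $U_1=\frac12$. Therefore
$$\Gamma(2,2,\rho)\ge\rho/2.\tag{2}$$

## B PROOF OF THE UPPER BOUND

Write $x_-=\max\{-x,0\}$. For a signed rule $\ell$ approximating $h$, set
$$\delta=\max_z\|h(z)-\ell(z)\|_1,\qquad D_y=\max_z\ell_y(z)_-,\qquad D=\sum_yD_y.$$

**Lemma 1 (Two linearizations).** *If $\mathcal V(h)\le\rho$, there is a signed rule with (a) $\delta\le\sqrt L\rho$ and $D\le L\rho$. There is also one with (b) $\delta\le3\sqrt m\rho$ and $D\le\sqrt3\,2^m\rho$.*

*Proof.* For each $\chi\in\{\pm1\}^L$, (F1) gives an affine $g_\chi$ within $\rho$ of $\langle\chi,h\rangle$.

(a) Put $\ell_y=\mathbb E_\chi\,\chi_yg_\chi$. Bessel's inequality gives $\|h(z)-\ell(z)\|_2\le\rho$. Orthogonal projection onto $\sum_y\ell_y=1$ preserves this bound, which implies both claims.

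(b) Put $\ell_y=\Pi h_y$, where $\Pi f(z)=\mathbb E_{z'}f(z')(1+\langle z,z'\rangle)$ with $z'$ uniform. This is the orthogonal projection onto affine functions. By Cauchy–Schwarz its norm on $\ell_\infty$ is at most $\sqrt{m+1}$. For $f_y=h_y-\ell_y$ we have
$$\sum_y\chi_yf_y=(I-\Pi)(\langle\chi,h\rangle-g_\chi).$$
This vector in $\mathbb R^{2^m}$ has sup norm at most $3\sqrt m\rho$, which bounds $\delta$. Its Euclidean norm is at most $2^{m/2}\rho$. With uniform $\chi'\in\{\pm1\}^{2^m}$, (F3) gives
$$D\le\sum_y\|f_y\|_2\le\sqrt3\,\mathbb E\sum_y|\langle f_y,\chi'\rangle|\le\sqrt3\,2^m\rho.\qquad\square$$

**Lemma 2 (Gaussian comparison).** *For every task, $U(h)-U_1\le\delta+D$. For $0<\sigma\le1$ and $t\ge2$, also*
$$U(h)-U_1\le3\sigma t\min\{1,D\}+16\sigma(1+D)e^{-t^2/2}+7t\delta e^{2/\sigma^2},\tag{3}$$
$$U(h)-U_1\le3\sigma t\min\{1,D\}+7t\delta\exp\big(2/\sigma^2+8me^{-t^2/2}\big).\tag{4}$$

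*Proof.* **Duality.** Write $\ell_y(z)=a_y+\langle b_y,z\rangle$ and extend it by $\ell_y(r,x)=a_yr+\langle b_y,x\rangle$. On the cone $\mathcal K=\{\|x\|_\infty\le r\}$, convexity gives
$$\sum_y\ell_y(r,x)_-\le r\delta,\qquad\ell_y(r,x)_-\le rD_y.\tag{5}$$
With inner products in $L_2(\pi)$,
$$U_1=\max_{i,y,y'}\tfrac12\big(\langle u_y,1+Z_i\rangle+\langle u_{y'},1-Z_i\rangle\big).$$
Set $\lambda_i=\max_y\langle u_y,1+Z_i\rangle-U_1$. Then $\langle u_y,1\pm Z_i\rangle\le U_1\pm\lambda_i$ for all $y$. For $w\in L_2(\pi)$, define $p(w)=(r(w),x(w))$ by
$$r(w)=U_1-\langle w,1\rangle,\qquad x_i(w)=\lambda_i-\langle w,Z_i\rangle.$$
The preceding inequalities say that $p(u_y)\in\mathcal K$, and clearly $r(u_y)\le1$. Since $\sum_y\ell_y(r,x)=r$,
$$U(\ell)-U_1=-\sum_y\ell_y(p(u_y)).\tag{6}$$
Together with (5) and $U(h)\le U(\ell)+\delta$, this proves the first claim.

**Perturbation.** Let $\tau=2\sigma t$ if $D\ge1$, and $\tau=-2\sigma t$ otherwise. Define $\bar p(w)=(\bar r,\bar x)\in\mathcal K$ by setting $\bar r=(r(w)+\tau)_+$ and clipping each $x_i(w)$ to $[-\bar r,\bar r]$.

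Let $W$ be a standard Gaussian vector in $L_2(\pi)$. Then $g_0=\langle W,1\rangle$ and $g_i=\langle W,Z_i\rangle$ are standard normal. For $0\le i\le m$, put $X_i=(|g_0|-t)_++(|g_i|-t)_+$, and let
$$\mathrm{err}_y=(|a_y|+\|b_y\|_1)X_0+\sum_{i\ge1}|b_{yi}|X_i.$$
We claim that
$$\ell_y(\bar p(u_y+\sigma W))\le\ell_y(p(u_y))+\gamma_y+\Lambda_y(W)+\sigma\,\mathrm{err}_y,\tag{7}$$
where $\Lambda_y$ is linear and the constants $\gamma_y$ sum to at most $3\sigma t\min\{1,D\}$. Put $w=u_y+\sigma W$.

If $D\ge1$, then $p(u_y)\in\mathcal K$ gives $|\bar r-r(w)-\tau|\le\sigma X_0$ and $|\bar x_i-x_i(w)|\le\sigma X_i$. So (7) holds with $\gamma_y=2\sigma ta_y$.

If $D<1$, write
$$\ell_y(r,x)=(a_y-\|b_y\|_1)r+\sum_i|b_{yi}|\big(r+\mathrm{sgn}(b_{yi})x_i\big),$$
and note that $(a_y-\|b_y\|_1)_-=D_y$. We have
$$\bar r\pm\bar x_i\le(r(w)+\tau\pm x_i(w))_+\le r(u_y)\pm x_i(u_y)+\sigma X_i,$$
$$-3\sigma t-\sigma X_0\le\bar r-r(u_y)\le\sigma X_0.$$
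So (7) holds with $\gamma_y=3\sigma tD_y$ and $\Lambda_y=0$.

**Change of measure.** Let $\mathcal S_y\subseteq\{|\langle W,u_y\rangle|\le1\}$ be symmetric events, each of probability at least $p_0$. Put $\phi_y(w)=\ell_y(\bar p(w))_-$. Since $\|u_y\|\le1$,
$$\mathbb E\phi_y(\sigma W)=\mathbb E\big[\phi_y(u_y+\sigma W)e^{-\langle W,u_y\rangle/\sigma-\|u_y\|^2/(2\sigma^2)}\big]\ge p_0e^{-2/\sigma^2}\,\mathbb E[\phi_y(u_y+\sigma W)\mid\mathcal S_y].$$
By (5), the left sides sum to at most $\delta(1+\sigma+2\sigma t)\le3t\delta$. Average (7) over $\mathcal S_y$, where $\Lambda_y$ has mean zero, and use (6):
$$U(\ell)-U_1\le3\sigma t\min\{1,D\}+\sigma\sum_y\mathbb E[\mathrm{err}_y\mid\mathcal S_y]+3t\delta e^{2/\sigma^2}/p_0.$$

For (3), take the whole slab, with $p_0=\frac12$. Then $\mathbb E[X_i\mid\mathcal S_y]\le4e^{-t^2/2}$. Also $\|b_y\|_1\le a_y+D_y$ and $|a_y|\le a_y+2D_y$, so $\sum_y(|a_y|+2\|b_y\|_1)\le3+4D$.

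For (4), additionally require $|g_i|\le t$ for $0\le i\le m$. Then $\mathrm{err}_y=0$, and (F2) allows $p_0=\frac12\exp(-8me^{-t^2/2})$. □

**Upper bound in Theorem 2.** Put $k=\log M$ and $\mu=M\rho=\min\{1,L\rho\}$. Lemmas 1(a) and 2 give $\Gamma\le2\mu$. Since $R\ge2$, this suffices if $k<32$ or $R\ge M^{1/4}$.

Otherwise take $\sigma^2=32/k$ and $t^2=2\log(128R)$, so that $e^{2/\sigma^2}=M^{1/16}$. We must show $\Gamma\lesssim\mu\sigma t$.

- Suppose $R=L\rho+1/(L\rho)$. Then $L\le MR$, so Lemma 1(a) gives $\delta\le\mu M^{-3/8}$. Also $\min\{1,D\}\le\mu$ and $(1+D)/R\le2\mu$. Apply (3).
- Suppose $R=m/k$. Then $8me^{-t^2/2}=k/16$. Use Lemma 1(a) if $L\rho\le1$ and Lemma 1(b) otherwise. In both cases $\min\{1,D\}\le\mu$ and $\delta\lesssim\mu M^{-3/8}$. Apply (4).

In each case the last term is $O(\mu tM^{-1/4})$, which is $O(\mu\sigma t)$. □

## C ATTAINING COORDINATORS

### C.1 Few outcomes

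For a sum $S$ of $B$ uniform signs, let $\alpha_B=\mathbb E|S|/B$. By (F3), $\alpha_B\ge1/\sqrt{3B}$.

**Lemma 3 (Block construction).** *Let $A\ge2$ and $0<\epsilon<1$. Let $\mathcal C\subseteq\mathbb Z_A^B$ have $N>0$ words, be closed under adding $(1,\dots,1)$, and have minimum Hamming distance at least $\epsilon AB$. Then*
$$\Gamma(AB,N,2\epsilon/N)\ge\epsilon(\alpha_B/4-1/N).$$

*Proof.* Index agents by $(b,j)\in[B]\times\mathbb Z_A$. For $y\in\mathcal C$, put
$$F_y(z)=\frac1{2B}\sum_b\Big(z_{b,y_b}-\frac1{A-1}\sum_{j\ne y_b}z_{b,j}\Big),\qquad\ell_y=\frac{1+(1+\epsilon)F_y}N.$$
Closure under shifts gives $\sum_yF_y=0$, and $|F_y|\le1$. In a block where $y$ and $y'$ differ, the coefficients of $F_y+F_{y'}$ have absolute sum $\frac2B(1-\frac1{A-1})$. Thus $|F_y+F_{y'}|\le2(1-\epsilon)$, and $\ell_y+\ell_{y'}>0$ for $y\ne y'$.

At most one coordinate of $\ell(z)$ is therefore negative, and it is at least $-\epsilon/N$. The normalized positive part $h$ satisfies (1) with $\tau=\epsilon/N$.

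Take uniform votes and $u_y=\frac12(1+\mathrm{sgn}\sum_bz_{b,y_b})$, with $\mathrm{sgn}\,0=0$. Then $\mathbb Eu_y=\frac12$ and $\mathbb E\,u_yZ_{b,j}=\frac{\alpha_B}2\mathbf 1\{j=y_b\}$. Hence $U_1=\frac12+\alpha_B/4$, whereas $U(\ell)=\frac12+(1+\epsilon)\alpha_B/4$. □

**Lower bound in Theorem 2 when $L\rho\le1$.** For bounded $L$, use (2). Otherwise take
$$A=\max\{2,\lfloor R/5\rfloor\},\qquad B=\lceil2\log L/\log A\rceil,\qquad\epsilon=L\rho/32.$$
Then $A\le\min\{L,\ m/(5\log L),\ 2/(L\rho)\}$. Consequently $B\le3\log L/\log A$, $AB\le m$ and $\epsilon A\le1/16$.

A Hamming ball of radius $B/16$ has at most $(16eA)^{B/16}\le A^{B/2}$ words. Greedily adding shift orbits therefore gives a code of distance greater than $B/16$ with at least $A^{B/2}\ge L$ words. Keep $\lfloor L/A\rfloor$ orbits, so that $L/2\le N\le L$ and $2\epsilon/N\le\rho$. Lemma 3 gives
$$\Gamma\gtrsim L\rho/\sqrt B\asymp L\rho\sqrt{\log R/\log L}.\qquad\square$$

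### C.2 The exam construction

Let $a$ be sufficiently large; every estimate below is uniform in the integers $d\ge1$ and $n\ge a^4d$. Put
$$\theta=a^2\sqrt{d/n},\qquad m_0=\lceil ne^{5ad}\rceil,\qquad\kappa=ne^{-a^2d/4}.$$
For $x,y\in\{\pm1\}^n$, split the probability density
$$\prod_j(1+\theta x_jy_j)=K_y(x)+T_y(x)$$
into its parts of degree at most $d$ and greater than $d$. Norms of functions refer to uniform $x$.

We need one coefficient estimate. Let $w\in\{\pm1\}^n$ and $|\zeta|=r>0$. Then $|1+\zeta w_j|^2\le\exp(2w_j\,\mathrm{Re}\,\zeta+r^2)$. Cauchy's estimate for $\prod_j(1+\zeta w_j)$ therefore bounds the elementary symmetric polynomials:
$$|\mathsf e_j(w)|\le r^{-j}\exp\Big(r\Big|\sum_iw_i\Big|+\frac{r^2n}2\Big).\tag{8}$$

**Lemma 4 (Signed sampling).** *Suppose a nonempty $\mathcal Y\subseteq\{\pm1\}^n$ and $Q>0$ satisfy*
$$\Big\|\sum_{y\in\mathcal Y}c_yT_y\Big\|_2^2\le Q\|c\|_2^2+a^{-2}\|c\|_1^2\quad\text{for all }c.\tag{9}$$
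*Then there are masks $x^1,\dots,x^{m_0}\in\{\pm1\}^n$ and a set of at least $e^{-\kappa}|\mathcal Y|/4$ "good" words with the following property.*

*Choose any $N\ge1$ good words $y$, and use the $2N$ outcomes $(y,\omega)$ with $\omega=\pm1$. Let $(J,\xi)$ be uniform on $[n]\times\{\pm1\}$, let $Z_i=\xi x^i_J$, and let the utility be $\mathbf 1\{\omega y_J=\xi\}$. Some coordinator satisfies*
$$\mathcal V(h)\le\frac{aQ}N,\qquad U(h)\ge\frac12+\frac\theta2\Big(1-\frac6a\Big)-\frac{aQ}N,\qquad\text{while}\quad U_1\le\frac12+\frac\theta{2a}.$$

*Proof.* **Truncation.** Put $S_y(x)=\langle x,y\rangle/\sqrt n$, $t=a\sqrt d$ and $H=e^{2ad}$. Let $\tilde K_y=K_y\mathbf 1\{|S_y|\le t\}$. Taking $r=\sqrt{d/n}$ in (8) gives
$$|\tilde K_y|\le2a^{2d}e^{ad+d/2}\le H.$$
Also $\|K_y\|_2^2\le\sum_{j\le d}(a^4d)^j/j!\le a^{4d}e^d\le H^2$, and $p:=\Pr\{|S_y|>t\}\le2e^{-a^2d/2}$. By Hölder's inequality with exponents $2,4,4$,
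$$\mathbb E\,|K_y-\tilde K_y|(1+|S_y|)\le3Hp^{1/4}\le1/a.\tag{10}$$
Since $\mathbb EK_yS_y=\theta\sqrt n=at$, it follows that $\mathbb E\tilde K_yS_y\ge(a-1)t$.

**Choice of agents.** Draw the masks independently and uniformly. Call $y\in\mathcal Y$ good if
$$\max_i|S_y(x^i)|\le t\qquad\text{and}\qquad\frac1{m_0}\sum_i\tilde K_y(x^i)S_y(x^i)\ge(a-2)t.$$
The first condition has probability $(1-p)^{m_0}\ge e^{-2pm_0}\ge e^{-\kappa}$. Given it, the summands are i.i.d., bounded by $Ht$, and have mean at least $(a-1)t$. By Chebyshev's inequality, the second condition then fails with probability at most $H^2/m_0\le\frac12$.

Apply (F4) to the functions $\tilde K_y$. Outside an event of probability $e^{-8n}$, we have $\Xi\le6H\sqrt{n/m_0}\le1/a$. The fraction of good words, multiplied by $\mathbf 1\{\Xi\le1/a\}$, thus has expectation at least $e^{-\kappa}/2-e^{-8n}\ge e^{-\kappa}/4$. Fix masks that achieve this value.

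**Negative mass.** Put $F_y(z)=m_0^{-1}\sum_i\tilde K_y(x^i)z_i$ and $\beta=1+4/a$. Let $c\in\{-1,0,1\}^{\mathcal Y}$ have $j$ nonzero entries. Use $\Xi\le1/a$ and (10), then $\|K_y+T_y\|_1=1$ and (9). For every $z$,
$$\sum_yc_yF_y(z)\le\Big\|\sum_yc_yK_y\Big\|_1+\frac{2j}a\le j+\sqrt{Qj}+\frac{3j}a\le\beta j+\frac{aQ}4.$$
Choosing $c_y=\mathrm{sgn}(F_y(z))\mathbf 1\{|F_y(z)|>\beta\}$ gives
$$\sum_y(|F_y(z)|-\beta)_+\le aQ/4.$$
On the chosen words, define $\ell_{y,\omega}=(1+\omega F_y/\beta)/(2N)$. Obtain $h$ by clipping $F_y/\beta$ to $[-1,1]$. Then $h$ is a coordinator, and (1) holds with $\tau=aQ/(8N)$.

**Utility.** We have $\mathbb E\,\xi y_J=0$ and $\mathbb E\,\xi y_JZ_i=S_y(x^i)/\sqrt n$. For good $y$, the latter is at most $t/\sqrt n=\theta/a$ in absolute value. Expanding $\mathbf 1\{Z_i=\pm1\}=(1\pm Z_i)/2$ gives the bound on $U_1$. The second condition for goodness gives
$$U(\ell)=\frac12+\frac1{2N\beta}\sum_y\mathbb E\,\xi y_JF_y(Z)\ge\frac12+\frac{(1-2/a)\theta}{2\beta}\ge\frac12+\frac\theta2\Big(1-\frac6a\Big).\qquad\square$$

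### C.3 Proof of Theorem 1

Let $\nu$ be the average of $h$ over the cube. The uniform law on $\{z,-z\}$ has mean zero, so $\frac12h(z)(E)\le\nu(E)+\rho$ for every event $E$. Hence $h(z)(E)-\nu(E)\le\frac12+\rho$. The constant rule $\nu$ is a mixture, which proves the upper bound.

For the converse, take an integer $a$ large in terms of $\eta$ and $s$. Let $n=(a^4+a^3)d$, so that $\theta^2=a/(a+1)$. Take $\mathcal Y=\{\pm1\}^n$. By Parseval's identity,
$$\Big\|\sum_yc_yT_y\Big\|_2^2=\sum_{|I|>d}\theta^{2|I|}\Big(\sum_yc_y\prod_{j\in I}y_j\Big)^2\le\theta^{2d}2^n\|c\|_2^2.$$
So Lemma 4 applies with $Q=\theta^{2d}2^n$. Since $\kappa\le0.1$, at least $2^n/5$ words are good.

Discard every word whose inner product with some coordinatewise product of at most $s$ masks exceeds $n/a$ in absolute value. By Hoeffding's inequality, the discarded fraction of the cube is at most $2(m_0+1)^se^{-a^2d/2}\le1/20$. We can therefore keep $N=2^{n-3}$ good words. This gives
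$$\mathcal V(h)\le8a\theta^{2d},\qquad U(h)\ge1-4/a-8a\theta^{2d}.$$
Choose the least $d$ with $8a\theta^{2d}\le\min\{\rho,\eta/2\}$. Then $d=O_{\eta,s}(\log(1/\rho))$, so $m_0$ and $2N$ are at most $\rho^{-C}$.

A deterministic rule consulting at most $s$ agents is a decision tree with at most $2^s$ leaves. Each leaf's indicator is an average of signed monomials $\prod_{i\in I}Z_i$ with $|I|\le s$. The correlation of such a monomial with $\xi y_J$ is zero for even $|I|$, and at most $1/a$ in absolute value for odd $|I|$. The rule's utility is thus at most $\frac12+2^s/(2a)\le\frac12+\eta$. Averaging covers randomized rules. □

### C.4 Lower bound in Theorem 2 when $L\rho>1$

Fix a large constant $a\ge14$, then a large constant $R_0$, and put $k=\log(1/\rho)$. If $R<R_0$, Section C.1 with $\lfloor1/\rho\rfloor$ outcomes gives $\Gamma\gtrsim1/\sqrt k$, as required. Otherwise take
$$d=\lfloor\log R/(2a^4)\rfloor,\qquad n=\lceil12a^{12}k\rceil.$$
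Then $1\le d\le k$, $\theta\le a^{-4}$, $\kappa\le k$ and $\theta\asymp\sqrt{\log R/k}$.

By Hoeffding's inequality, greedy selection gives a set $\mathcal Y$ of at least $e^{6k}/2$ words with $|\langle y,y'\rangle|\le a^{-6}n$ for $y\ne y'$. Let $yy'$ denote the coordinatewise product. Taking $r=a^2\theta^2$ in (8),
$$|\langle T_y,T_{y'}\rangle|=\Big|\sum_{j>d}\theta^{2j}\mathsf e_j(yy')\Big|\le e^{3d/2}\sum_{j>d}a^{-2j}\le a^{-2}.$$
Also $\|T_y\|_2^2\le(1+\theta^2)^n\le e^{a^4d}\le\sqrt R$. Thus (9) holds with $Q=\sqrt R$, and Lemma 4 supplies at least $e^{5k}/8$ good words.

Take $N=\lceil a\sqrt R/\rho\rceil$. Since $R_0\le R\le\min\{2L\rho,e^k,m/k\}$,
$$2N\le R/(2\rho)\le\min\{L,e^{2k}\},\qquad m_0\le26a^{12}k\sqrt R\le kR\le m.$$
There are therefore enough good words, outcomes and agents. Lemma 4 gives $\mathcal V(h)\le\rho$ and $U(h)-U_1\ge\theta/4-e^{-k}$. Because $k\ge\log R_0$, this is at least $\theta/8$. □

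## D PROOF OF PROPOSITION 2

Put $\mu=\min\{L\rho,\epsilon_*\}$. We have $M>e^{m/10}$, and $2^{-m}\le v(\epsilon)\le e^{-m/8}$ on $[0,\frac14]$. Hence
$$\rho e^{m/10}/4\le\mu\le2^m\rho.$$

**Upper bound.** It suffices to find a signed rule with $\delta\lesssim\mu e^{-m/20}$ and $\min\{1,D\}\lesssim\mu$. Then (4), with $t=4$ and $\sigma^2=\min\{1,200/m\}$, gives $\Gamma\lesssim\mu/\sqrt m$.

If $\mu=L\rho$, use Lemma 1(a). If $\mu=\epsilon_*$, use Lemma 1(b), which gives the required $\delta$. The bound on $\min\{1,D\}$ is immediate if $\epsilon_*>1/32$. It also follows from Lemma 1(b) if $2^m\rho\le1/m$, because then $\epsilon_*\ge2^m\rho/2$.

In the remaining case, $1/(2m)\le\epsilon_*\le1/32$. Put $j=\lfloor2\epsilon_*m\rfloor\in[1,m/16]$. Then
$$\binom m{2j}\Big/\binom mj\ge\Big(\frac m{4j}\Big)^j\ge\frac m4,\qquad\sum_{i\le j}\binom mi\le2\binom mj.$$
For $\epsilon=4\epsilon_*$, it follows that $v(\epsilon)\ge\frac m8v(2\epsilon_*)>m\rho/(16\epsilon_*)$.

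Average $\ell_y$ over the Hamming ball of radius $\epsilon m$ around its minimizer. Each vote flips with probability at most $\epsilon$, so for uniform $z$,
$$\mathbb E\,\ell_y(z)_-\ge v(\epsilon)(D_y-2\epsilon\|b_y\|_1).$$
Summing over $y$ gives $\delta\ge v(\epsilon)(D-2\epsilon(1+D))$. Hence $D\le4\epsilon+2\delta/v(\epsilon)\lesssim\epsilon_*$.

**Lower bound.** For bounded $m$, use (2). Otherwise let $\epsilon=\mu/4$. Greedy selection gives a code in $\{\pm1\}^m$ that is closed under negation, has distance greater than $\epsilon m$, and has size $N$ with $\min\{L/2,1/v(\epsilon)\}\le N\le L$.

Repeat the proof of Lemma 3 with $F_y=\langle y,z\rangle/m$ and $u_y=\frac12(1+\mathrm{sgn}\langle y,z\rangle)$. Again $\sum_yF_y=0$, $|F_y|\le1$ and $|F_y+F_{y'}|\le2(1-\epsilon)$. Since $2\epsilon<\epsilon_*$,
$$\mathcal V(h)\le2\epsilon/N\le\max\{4\epsilon/L,\ 2\epsilon v(\epsilon)\}\le\rho.$$
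Now $U_1=\frac12+\alpha_m/2$ and $U(\ell)=\frac12+(1+\epsilon)\alpha_m/2$. As $N\ge e^{m/10}/2$, the advantage is at least $\epsilon(\alpha_m/2-1/N)\gtrsim\mu/\sqrt m$. □

## E PROOF OF THEOREM 3

Put $\rho=\mathcal V(h)$, and order the labels so that $p_y=\Pr(Y=y)$ is nonincreasing. By (F1), there are affine functions $g_y$ with $h_y\le g_y\le h_y+\rho$. Each is nonnegative, so it can be written as $g_y(z)=\sum_ic_{y,i}(z_i)$ with $c_{y,i}(\pm1)\ge0$. Define
$$C_{j,i}(b)=\sum_{y\le j}c_{y,i}(b),\qquad w^{(j)}_i=\max_{b=\pm1}C_{j,i}(b).$$
Then
$$\sum_iw^{(j)}_i=\max_z\sum_{y\le j}g_y(z)\le1+j\rho,$$
and this sum is at least one when $j=L$. The polygonal path through $0=w^{(0)}\le\dots\le w^{(L)}$ therefore contains a point $w$ with $\sum_iw_i=1$. This point is coordinatewise comparable with every $w^{(j)}$, so $\sum_i(w^{(j)}_i-w_i)_+\le j\rho$.

Truncate the coefficients by setting
$$c'_{j,i}(b)=\min\{C_{j,i}(b),w_i\}-\min\{C_{j-1,i}(b),w_i\}\in[0,c_{j,i}(b)].$$
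Since $\sum_yc'_{y,i}(b)\le w_i$, the functions $\sum_ic'_{y,i}(z_i)$ are dominated by the coordinates of a mixture. The losses $\Delta_y=\sum_{i,b}(c_{y,i}(b)-c'_{y,i}(b))$ satisfy
$$\sum_{y\le j}\Delta_y=\sum_{i,b}(C_{j,i}(b)-w_i)_+\le2j\rho.$$
With $p_{L+1}=0$, summation by parts gives
$$U(h)\le\mathbb E\,g_Y(Z)\le U_1+\sum_yp_y\Delta_y\le U_1+2\rho\sum_jj(p_j-p_{j+1})=U_1+2\rho.$$
The two-agent example in Appendix A proves the final claim. □
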